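# Dimension-free confidence bands for the mean of a stochastic process in functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent noisy curves at $m$ points. The errors are symmetric and otherwise arbitrary. We prove that the confidence band for the mean obtained by comparing halves of the sample has coverage error $O(\log n/n)$. The bound is explicit, and it involves neither $m$, nor the covariance, nor any moment. It remains true when the supremum norm is replaced by any statistic of the estimation error, and its order is exact for this method. Earlier bounds for the bootstrap depend on the dimension or restrict the covariance, and the usual multiplier schemes have no guarantee of this kind. For Gaussian curves the band is asymptotically as narrow as the best fixed-width band that knows the covariance, uniformly in $m$. We deduce finite sample guarantees for Studentized bands, for Kac–Rice bands with estimated roughness, and for thresholded bands in a basis selected from the same data.

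## 1. Introduction

This paper concerns simultaneous inference on the function $f$ in the model

$$Y_{ij}=f(t_j)+Z_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1}$$

where the $Z_i$ are independent centered processes and the $\varepsilon_{ij}$ are measurement errors. Their laws are unknown, and $m$ may be far larger than $n$.

Bunea, Wegkamp and Ivanescu (2009) constructed bands in this model that are uniform in $f$ and need no estimate of the covariance operator. Their critical value comes from Bonferroni's inequality, so it ignores the dependence along a curve. Its validity is proved for fixed $m$ and $n\to\infty$. This leaves a basic question: can the correct critical value be learned from $n$ curves, with an accuracy that does not depend on the process or on the grid?

We show that it can when the errors are symmetric, and in particular for every Gaussian process. Our contribution has two parts. (1) We prove that half-sampling has coverage error $O(\log n/n)$ in every dimension and for every statistic, and that this order is attained. (2) We use this to justify, at finite $n$, bands whose variances, roughness, shape or basis are estimated from the data.

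We now compare these results with the literature. The bands of Degras (2011) are justified by a functional central limit theorem. Those of Telschow and Schwartzman (2022) and Liebl and Reimherr (2023) rest on Kac–Rice formulas, and their guarantees are asymptotic once the roughness of the process is estimated.

Bounds for finite $n$ come from the theory of the bootstrap in high dimensions.

- Under moment conditions, Chernozhukov, Chetverikov, Kato and Koike (2022) obtain a coverage error of order $\{\log^5(mn)/n\}^{1/4}$. For symmetric errors they improve it to $\{\log^3(mn)/n\}^{1/2}$.
- Lopes, Lin and Müller (2020) obtain a rate close to $n^{-1/2}$, free of $m$, when the variances decay.
- Koike (2024) reaches order $1/n$ up to powers of $\log(mn)$, under conditions on the error law and its covariance.
- Arlot, Blanchard and Roquain (2010) allow any dimension and any symmetric law. They obtain a conservative region by adding a remainder to a resampled quantile.

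Theorem 1 below bounds the coverage from both sides, at order $\log n/n$, under independence and symmetry alone. Some assumption on the errors is unavoidable (Bahadur and Savage, 1956). With marginal moment bounds in place of symmetry, Su (2026) shows that attaining the Gaussian width requires a restriction on the dimension.

Half-sampling goes back to McCarthy (1969). Exact inference is available from *groups* of sign changes (Hartigan, 1969), including groups of mutually orthogonal sign vectors (Koning and Hemerik, 2024). For Gaussian data one can similarly rank the error among $n-1$ orthogonal contrasts. These orthogonal constructions work in any dimension, but they use at most $n-1$ resamples, depend on how the curves are numbered, and give no level below $1/n$. The set of all half-samples has none of these drawbacks. However, it is not a group, and calibration on such sets is known to be inexact (Southworth, Kim and Owen, 2009). We determine how inexact it can be.

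Our analytic tool is an inequality that Klartag and Regev (2011) proved on the sphere for a problem in communication complexity. We reprove it by their method, with explicit constants and also for sign vectors. To our knowledge, its consequences for resampling are new.

Section 2 describes the method and states the results. Section 3 evaluates the guarantees numerically. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Preliminaries

Write (1) as $Y_i=f+E_i$ in $\mathbb R^m$, and let $\bar Y$ be the average curve. We use random multipliers $w=(w_1,\dots,w_n)$, independent of the data, in one of two settings.

**(S)** The $E_i$ are independent, $E_i$ has the same law as $-E_i$, and $n$ is a multiple of $4$. The vector $w$ is uniform on $\{w\in\{-1,1\}^n:\sum w_i=0\}$.

**(G)** The $E_i$ are i.i.d. centered Gaussian vectors and $n\ge3$. The vector $w$ is uniform on $\{w\in\mathbb R^n:\sum w_i=0,\ \sum w_i^2=n\}$.

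In (S) the curves may have different laws and need no moments. Divisibility by $4$ costs at most three curves. Setting (S) also covers the comparison of two independent samples of equal size with a common, possibly skewed, error law, because differences of curves then have symmetric errors.

Define
$$Y^w=\frac1n\sum_{i=1}^n w_iY_i=\frac1n\sum_{i=1}^n w_iE_i .$$
In (S) this is half the difference between the averages of two complementary half-samples. For a measurable function $\Psi:\mathbb R^m\to\mathbb R$ and $0<\alpha<1$, let
$$\widehat q_\alpha=\inf\{y:\ \mathbb P_w(\Psi(Y^w)>y)\le\alpha\}, \tag{2}$$
where $\mathbb P_w$ denotes probability over $w$ with the data held fixed. The choice $\Psi=\|\cdot\|_\infty$ gives the band
$$\{\bar Y_j\pm\widehat q_\alpha,\ 1\le j\le m\}. \tag{3}$$

### 2.2. Coverage in arbitrary dimension

Set
$$\eta_n(\alpha)=\frac{30\log(16/\alpha)\log(8n/\alpha)}{n},$$
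and
$$\delta_n(\alpha)=\begin{cases}\min\{1.2\,(n-1)^{-2/3},\ 2\alpha\,\eta_n(\alpha)\}&\text{if }\eta_n(\alpha)\le1/4,\\ 1.2\,(n-1)^{-2/3}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Assume (S) or (G). For all $m$, all $f$, all $0<\alpha<1$ and every measurable $\Psi$,*
$$\mathbb P\{\Psi(\bar Y-f)>\widehat q_\alpha\}\le\alpha+\delta_n(\alpha),\qquad \mathbb P\{\Psi(\bar Y-f)\ge\widehat q_\alpha\}\ge\alpha-\delta_n(\alpha).$$

Apart from ties, the band (3) therefore has coverage $1-\alpha+O(\log n/n)$, uniformly over grids and error laws. The *relative* error in $\alpha$ tends to zero whenever $\log(1/\alpha)=o(\sqrt n)$. To guarantee coverage $1-\alpha$ at a given $n$, one uses a nominal level $\alpha'$ with $\alpha'+\delta_n(\alpha')\le\alpha$.

The proof uses no Gaussian approximation and no anti-concentration inequality. Since $m$ plays no role in it, it also applies to continuous curves or images observed on a whole compact domain.

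The logarithm cannot be removed, even for the supremum norm.

**Theorem 2.** *For each $0<\alpha<1$ there is $c>0$ such that, for every sufficiently large multiple $n$ of $4$, some model satisfying (S) has*
$$\mathbb P\{\|\bar Y-f\|_\infty>\widehat q_\alpha\}\ge\alpha+c\,\frac{\log n}{n}.$$

The constraints on $w$ are essential. The usual multiplier bootstrap replaces $Y^w$ in (2) by $n^{-1}\sum v_i(Y_i-\bar Y)$, with independent $v_i$.

**Proposition 3.** *Let the $E_{ij}$ be i.i.d. standard normal and let $\alpha<1/2$. For every sufficiently large fixed $n$, as $m\to\infty$, the coverage of the usual multiplier band tends to $0$ if the $v_i$ are random signs, and to $1$ if they are standard normal.*

### 2.3. An oracle inequality for the width

Suppose that the curves are Gaussian and that $\Psi$ is a norm. Let $q_\alpha$ be the upper $\alpha$-quantile of $\Psi(\bar Y-f)$. Even with known covariance, no ball of fixed radius smaller than $q_\alpha$ has coverage $1-\alpha$ for all $f$, however it is centered. This is the minimax property of $\bar Y$ (van der Vaart, 1998, Proposition 8.6).

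Write $z(\alpha)$ for the upper $\alpha$-quantile of $\mathcal N(0,1)$.

**Theorem 4.** *Let the $E_i$ be i.i.d. centered Gaussian, let $w$ be as in (S) or (G), and let $\Psi$ be a norm. For all $m$ and all $0<\beta<\alpha<1$,*
$$\mathbb P\Big\{\widehat q_\alpha\le\frac{z(\beta/2)}{z(\alpha/2)}\,q_\alpha\Big\}\ge1-\frac{\beta}{(n-1)(\alpha-\beta)^2}.$$

Taking $\alpha-\beta$ of order $n^{-1/2}$ gives $\widehat q_\alpha\le\{1+O_P(n^{-1/2})\}\,q_\alpha$, uniformly in the dimension, the covariance and the norm.

### 2.4. Confidence bands of variable width

In practice the width is often made proportional to the estimated standard deviation. Let $s_j^2=n^{-1}\sum_i(Y_{ij}-\bar Y_j)^2$, and assume that all $s_j$ are positive almost surely. Let $\widehat c\in[0,1]$ be the quantile (2) of $\max_j|Y^w_j|/s_j$.

**Theorem 5.** *Assume (S) or (G). For all $m$ and $f$,*
$$\mathbb P\Big\{|\bar Y_j-f(t_j)|\le\frac{\widehat c\,s_j}{\sqrt{1-\widehat c^{\,2}}}\ \text{ for all }j\Big\}\ge1-\alpha-\delta_n(\alpha),$$
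$$\mathbb P\big\{|\bar Y_j-f(t_j)|<\widehat c\,s_j\ \text{ for all }j\big\}\le1-\alpha+\delta_n(\alpha).$$
*Moreover, $\widehat c^{\,2}\le4\log(2m/\alpha)/n$.*

The first band is understood to be infinite if $\widehat c=1$. The second inequality shows that it is too wide by at most the observable factor $(1-\widehat c^{\,2})^{-1/2}$.

For Gaussian curves, resampling can be replaced by a formula. Let $\widehat\rho_{jk}$ be the sample correlations. Choose any spanning tree on the grid points, possibly depending on the data, and put
$$\widehat L=\sum_{\text{edges }\{j,k\}}\arccos|\widehat\rho_{jk}| .$$
When the tree joins consecutive time points, $\widehat L$ is a discrete version of the usual estimate of the roughness of the process.

**Corollary 6.** *Assume (G) with $n\ge4$. Let $T_{n-2}$ have Student's distribution with $n-2$ degrees of freedom, and let $\widehat u$ be the solution $u>0$ of*
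$$\mathbb P\Big\{|T_{n-2}|>u\sqrt{\tfrac{n-2}{n-1}}\Big\}+\frac{\widehat L}{\pi}\Big(1+\frac{u^2}{n-1}\Big)^{-(n-3)/2}=\alpha . \tag{4}$$
*Then the band $\{\bar Y_j\pm\widehat u\,s_j/\sqrt{n-1},\ 1\le j\le m\}$ contains $f$ with probability at least $1-\alpha-\delta_n(\alpha)$.*

Equation (4) is the classical tube formula (Naiman, 1986) with one degree of freedom removed. The corollary needs no smoothness and does not require $\widehat L$ to be consistent. In particular it allows measurement errors of any size.

### 2.5. Data adaptive shapes and bases

The statistic $\Psi$ can itself be learned. Group the curves in pairs and put
$$\widetilde Y_i=\frac{Y_{2i-1}+Y_{2i}}2,\qquad D_i=\frac{Y_{2i-1}-Y_{2i}}{\sqrt2},\qquad\widehat\Sigma=\frac2n\sum_{i=1}^{n/2}D_iD_i^{\top}.$$

**Corollary 7.** *Assume (S) with $n$ a multiple of $8$, or (G) with even $n\ge6$. Let $\Psi(\cdot,\widehat\Sigma)$ depend on $\widehat\Sigma$ in any jointly measurable way, and compute (2) from the $n/2$ curves $\widetilde Y_i$. Then both inequalities of Theorem 1 hold for $\Psi(\bar Y-f,\widehat\Sigma)$, with $\delta_{n/2}(\alpha)$ in place of $\delta_n(\alpha)$.*

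The band is still centered at the average of all curves. Its shape may come from smoothed variances, principal components or an optimized weight function, however badly $\widehat\Sigma$ estimates the covariance.

Finally we return to the thresholded bands of Bunea, Wegkamp and Ivanescu (2009). Take a finite library of bases, orthonormal for $\langle g,h\rangle=m^{-1}\sum_jg_jh_j$. For each vector $\phi$ in the library, let $\mu_\phi=\langle f,\phi\rangle$ and $\widehat\mu_\phi=\langle\bar Y,\phi\rangle$. Apply Section 2.4 to the coefficient vectors $(\langle Y_i,\phi\rangle)_\phi$, and set $\widehat r_\phi=\widehat c\,s_\phi/\sqrt{1-\widehat c^{\,2}}$.

**Corollary 8.** *Assume (S) or (G). With probability at least $1-\alpha-\delta_n(\alpha)$, for every basis $\mathcal B$ in the library and every $j$,*
$$\Big|\sum_{\phi\in\mathcal B}\big(\widehat\mu_\phi\mathbf 1\{|\widehat\mu_\phi|>\widehat r_\phi\}-\mu_\phi\mathbf 1\{|\mu_\phi|>2\widehat r_\phi\}\big)\phi(t_j)\Big|\le3\sum_{\phi\in\mathcal B}\widehat r_\phi|\phi(t_j)|\,\mathbf 1\{|\widehat\mu_\phi|>\widehat r_\phi\}.$$

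As in that paper, the target is a truncated version of $f$. Here it is truncated at the observed levels $2\widehat r_\phi$. The statement holds at finite $n$ and survives any data-driven choice of basis. Its thresholds also account for the correlation between coefficients.

## 3. Numerical results

The constant in $\eta_n$ is large, so for moderate $n$ it is better to use inequality (10) of the Appendix. The table evaluates that inequality, with conservative rounding. Its entries are worst-case guarantees for the band (3) over all models in (S) or (G). They are not simulation results.

| $n$ | 100 | 400 | 1000 | 10000 |
|---|---|---|---|---|
| Guaranteed coverage at nominal level $0.05$ | 0.913 | 0.936 | 0.942 | 0.948 |
| Nominal level $\alpha'$ that guarantees coverage $0.95$ | 0.020 | 0.037 | 0.043 | 0.048 |
| $z(\alpha'/2)/z(0.025)$ | 1.19 | 1.07 | 1.04 | 1.01 |

For Gaussian curves the last row bounds $q_{\alpha'}/q_{0.05}$, by the first step of Section A.4. With $400$ curves, the correction that guarantees $95\%$ coverage thus increases the target width by at most $7\%$, on any grid.

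## Appendix A. Proofs

We use a probability space $(\Omega,\nu)$ and a Markov operator $T$ on it.

- In (S), $\nu$ is uniform on the group $\Omega=\{x\in\{-1,1\}^n:\prod x_i=1\}$, and $Tg(x)=\mathbb E_w\,g(xw)$, with the coordinatewise product. Note that $w\in\Omega$, because $n/2$ is even.
- In (G), $\nu$ is uniform on the sphere $\Omega$ of radius $\sqrt n$ in $\mathbb R^n$, and $Tg(x)$ is the average of $g$ over $\Omega\cap x^\perp$.

In this Appendix, inner products and $L^p$ norms of functions refer to $\nu$. On the sphere, part (ii) of the next lemma is due to Klartag and Regev (2011), up to the constants.

**Lemma 9.** *Let $g_1,g_2:\Omega\to[0,1]$ have means $a,b>0$, and put $L_a=\log(8/a)$ and $L_b=\log(8/b)$.*

*(i) $|\langle g_1,Tg_2\rangle-ab|\le\sqrt{ab(1-b)}/(n-1)$.*

*(ii) If $a\le b$ and $30L_aL_b\le n$, then $|\langle g_1,Tg_2\rangle-ab|\le30\,ab\,L_aL_b/n$.*

**Proof.** We first diagonalize $T$. There is an orthogonal decomposition $L^2(\nu)=\bigoplus_kH_k$, with projections $P_k$, such that $H_0$ consists of the constants and $T$ acts on $H_k$ as a scalar $\lambda_k$.

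In (S), $H_k$ is spanned by the characters $\prod_{i\in I}x_i$ with $|I|=k$. Only $0\le k\le n/2$ occurs, since $I$ and its complement give the same character of $\Omega$. The identity $\prod_i(1+tw_i)=(1-t^2)^{n/2}$ and exchangeability show that $\lambda_k=0$ for odd $k$, and
$$\lambda_{2j}=(-1)^j\binom{n/2}{j}\Big/\binom{n}{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{n-2i+1}.$$

In (G), $H_k$ is the space of spherical harmonics of degree $k$. The Funk–Hecke formula gives $\lambda_k=0$ for odd $k$, and
$$\lambda_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{n+2i-3}.$$

In both cases, over the range of $k$ that occurs,
$$\frac1{n-1}=|\lambda_2|\ge|\lambda_4|\ge\cdots,\qquad|\lambda_k|\le(k/n)^{k/2}. \tag{5}$$
For the last bound, use $\binom n{2j}\ge\binom{n/2}{j}^2$ and $\binom{n/2}j\ge(n/2j)^j$ in (S), and bound each factor by $2j/n$ in (G). Part (i) follows, because the variances of $g_1$ and $g_2$ are at most $a$ and $b(1-b)$.

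For (ii) we use hypercontractivity. If $p\ge2$, then $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for every polynomial $F$ of degree $k$ on the uniform cube $\{-1,1\}^n$ (Bonami, 1970). The same holds for every spherical harmonic of degree $k$ (Beckner, 1992). By duality, a function $g:\Omega\to[0,1]$ with mean $b$ satisfies
$$\|P_kg\|_2^2\le(p-1)^k\,b^2\,(2/b)^{2/p}. \tag{6}$$
In (S), one obtains (6) by extending $g$ by zero to the whole cube, which halves its mean and its Fourier coefficients.

Note that $L_a\ge L_b>2$. Put $\theta=2e^2L_aL_b/n$, so that $\theta\le1/2$. Let $k$ be even with $2\le k\le L_a$. Apply (6) to $g_1$ with $p=2L_a/k$ and to $g_2$ with $p=L_b$. This gives
$$\|P_kg_1\|_2\le a\,(2eL_a/k)^{k/2},\qquad\|P_kg_2\|_2\le b\,(eL_b)^{k/2}.$$
By (5), degree $k$ contributes at most $ab\,\theta^{k/2}$ to $|\langle g_1,Tg_2\rangle-ab|$.

Let $K$ be the smallest even integer above $L_a$. Then $K\le2L_a$ and $\sqrt{ab}\le b\le ab\,e^K$. The degrees $k\ge K$, if there are any, contribute in total at most
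$$|\lambda_K|\sqrt{ab}\le ab\,(e^2K/n)^{K/2}\le ab\,\theta^{K/2}.$$
The sum of all contributions is at most $ab\sum_{j\ge1}\theta^j\le2\theta\,ab$. Since $4e^2<30$, (ii) follows. ∎

### A.1. Proof of Theorem 1

We prove slightly more: $\Psi$ may also depend on the unobserved matrix $V=n^{-1}\sum_iE_iE_i^\top$. This extension is used in Sections A.5 and A.6.

*Reduction to $\Omega$.* In (S), replace each $E_i$ by $x_iE_i$, where $x\sim\nu$ is independent of the errors. In (G), multiply the $n\times m$ error matrix on the left by an independent Haar orthogonal matrix $O$, and set $x=O^\top(1,\dots,1)^\top$. Neither operation changes the law of the data or the matrix $V$.

Condition on the original errors and define
$$h(x)=\Psi\Big(n^{-1}\sum_ix_iE_i\Big),\qquad x\in\Omega.$$
For the transformed data, the statistic is $h(x)$ with $x\sim\nu$, and the critical value is
$$q(x)=\inf\{y:\ T\mathbf 1_{\{h>y\}}(x)\le\alpha\}.$$
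It suffices to bound $\nu(A)$ from above and $\nu(A')$ from below, where $A=\{h>q\}$ and $A'=\{h\ge q\}$. By the definition of $q$,
$$x\in A\ \Rightarrow\ T\mathbf 1_{\{h\ge h(x)\}}(x)\le\alpha,\qquad x\notin A'\ \Rightarrow\ T\mathbf 1_{\{h>h(x)\}}(x)>\alpha. \tag{7}$$

*Fixing the level set.* The sets in (7) vary with $x$, so we compare them with a single function. For $0<b<1$, choose $y\in\mathbb R$ and $\gamma\in[0,1]$ such that
$$g_b=\mathbf 1_{\{h>y\}}+\gamma\mathbf 1_{\{h=y\}}$$
has mean $b$.

If $x\in A$ and $g_b(x)<1$, then $h(x)\le y$. Hence $g_b\le\mathbf 1_{\{h\ge h(x)\}}$, and $Tg_b(x)\le\alpha$ by (7). The function $\mathbf 1_A(1-g_b)$ has mean at least $\nu(A)-b$. Scaling it down, we find for each $0<a\le\nu(A)-b$ a function $g:\Omega\to[0,1]$ with mean $a$ and
$$\langle g,Tg_b\rangle\le a\alpha. \tag{8}$$

If $x\notin A'$ and $g_b(x)>0$, then $h(x)\ge y$. Hence $g_b\ge\mathbf 1_{\{h>h(x)\}}$, and $Tg_b(x)>\alpha$. Scaling down $(1-\mathbf 1_{A'})g_b$, we find for each $0<a\le b-\nu(A')$ a function $g:\Omega\to[0,1]$ with mean $a$ and
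$$\langle g,Tg_b\rangle\ge a\alpha. \tag{9}$$

*The first bound.* Suppose that $\nu(A)=\alpha+d$ with $d>0$. Take $a=d/3$ and $b=\alpha+2d/3$. By (8) and Lemma 9(i),
$$\frac{4d^3}{27}\le\frac{b(1-b)}{(n-1)^2},\qquad b=\alpha+\frac{2d}3. \tag{10}$$
Thus $d\le(27/16)^{1/3}(n-1)^{-2/3}\le1.2\,(n-1)^{-2/3}$. If $\nu(A')=\alpha-d$ with $d>0$, the same conclusion follows from (9) with $a=d/3$ and $b=\alpha-2d/3$.

*The second bound.* Suppose that $\eta=\eta_n(\alpha)\le1/4$, and take $a=\alpha/n$. For every $b\ge\alpha/2$, Lemma 9(ii) gives
$$ab(1-\eta)\le\langle g,Tg_b\rangle\le ab(1+\eta).$$

Let $b=\nu(A)-a$. Either $b\le\alpha$, or (8) applies and gives $b\le\alpha/(1-\eta)$. In both cases
$$\nu(A)\le\alpha(1+4\eta/3+1/n)\le\alpha(1+2\eta).$$

Now let $b=\max\{\nu(A')+a,\alpha/2\}$. Either $b\ge\alpha$, or (9) applies and gives $b\ge\alpha/(1+\eta)$. In both cases $b>\alpha/2$, so $b=\nu(A')+a$ and
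$$\nu(A')\ge\alpha(1-\eta-1/n)\ge\alpha(1-2\eta).$$
Integrating over the original errors completes the proof. ∎

### A.2. Proof of Theorem 2

We construct an even function $h$ on $\Omega$ with $\nu(h>q)\ge\alpha+c\log n/n$, and then realize it as a supremum norm. Since $\Omega$ is finite, the first implication in (7) is now an equivalence.

*Construction.* Put $\zeta(x)=|\sum x_i|/\sqrt n$. By the de Moivre–Laplace theorem, under $\nu$:

- $\zeta$ converges in law to $|\mathcal N(0,1)|$;
- every level set of $\zeta$ has measure $O(n^{-1/2})$;
- $\nu(\zeta^2\ge\log n)=n^{-1/2+o(1)}$.

Let $z=z(\alpha/2)$, $\kappa=ze^{-z^2/2}/\sqrt{2\pi}\in(0,1/4)$ and $d=\kappa\log n/(2n)$.

List the pairs $\{x,-x\}\subset\Omega$ in order of nonincreasing $\zeta$. Let $I(s,t)$ be the union of the pairs whose relative position in the list lies in $(s,t]$. Its measure is $t-s+O(2^{-n})$. Define
$$C=I(0,d),\qquad B=I(0,\alpha+d),\qquad B'=I(d,\ \alpha+d-5/n).$$
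Move the block $C$ to the end of the block $B$. Let $h$ be constant on pairs and strictly decreasing along the new list, with values in $[1,1+1/n]$. Then
$$x\in C\ \Rightarrow\ \{h\ge h(x)\}\subset B,\qquad x\in B'\ \Rightarrow\ \{h\ge h(x)\}\subset B'. \tag{11}$$

*An expansion.* Let $F$ be $B$ or $B'$. We claim that, outside a set of measure $O(1/n)$,
$$T\mathbf 1_F\le\nu(F)-\kappa_F\,\frac{\zeta^2-1}{n}+\frac3n,\qquad\text{where }\kappa_F\to\kappa. \tag{12}$$

Split $F$ into a union $F_0$ of level sets of $\zeta$ and a remainder $F_1$ contained in two level sets. The set $F_0$ is invariant under permutations of the coordinates. Therefore $P_2\mathbf 1_{F_0}$ is a multiple of $\zeta^2-1=(2/n)\sum_{i<j}x_ix_j$. We have
$$\|\zeta^2-1\|_2^2=2(n-1)/n,\qquad\langle\mathbf 1_{F_0},\zeta^2-1\rangle\to2\kappa,$$
the limit following from convergence in law and uniform integrability. Hence $\lambda_2P_2\mathbf 1_{F_0}=-\kappa_F(\zeta^2-1)/n$ with $\kappa_F\to\kappa$. The higher degrees of $T\mathbf 1_{F_0}$ have total $L^2$ norm at most $|\lambda_4|=O(n^{-2})$. Their sum exceeds $1/n$ on a set of measure $O(n^{-2})$.

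For the remainder, choose $g_2$ with $\mathbf 1_{F_1}\le g_2\le1$ and mean $b=\nu(F_1)+1/n=O(n^{-1/2})$. Suppose that $\{Tg_2>b+1/n\}$ had measure at least $1/n$. Apply Lemma 9(ii) to a function $g_1$ of mean $1/n$ supported on this set. It would give $1/n=O(n^{-3/2}\log^2n)$, which is false. So $T\mathbf 1_{F_1}\le\nu(F_1)+2/n$ outside a set of measure $1/n$. This proves (12).

For large $n$ we have $\zeta^2\ge\log n$ on $C$. Outside the exceptional sets, (12) then gives $T\mathbf 1_B\le\alpha$ on $C$. Since $\zeta^2-1\ge-1$, it also gives $T\mathbf 1_{B'}\le\alpha$ on $B'$. The sets $C$ and $B'$ are disjoint, so (11) yields
$$\nu(h>q)\ge\nu(C)+\nu(B')-O(1/n)=\alpha+d-O(1/n).$$

*Realization.* Extend $h$ to $\{-1,1\}^n$ so that it is unchanged when the first coordinate is flipped. The extension is still even. Index $m=2^n$ grid points by $s\in\{-1,1\}^n$, and put $E_i(s)=\xi_is_ih(s)$, with independent random signs $\xi_i$. This model satisfies (S). For every sign vector $v$,
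$$\Big\|n^{-1}\sum_iv_iE_i\Big\|_\infty=\max_s\,h(s)\Big|n^{-1}\sum_is_i\xi_iv_i\Big|=h(\xi v),$$
because each $s\ne\pm\xi v$ contributes at most $(1+1/n)(1-2/n)<1$. Flipping $\xi_1$ when necessary makes $\xi$ uniform on $\Omega$ and changes none of these values. The probability of non-coverage is therefore $\nu(h>q)$. ∎

### A.3. Proof of Proposition 3

Put $R^2=n^{-1}\sum(v_i-\bar v)^2$. Given $v$, the resampled curve has the law of $R\,(\bar Y-f)$. Multiply all norms by $\sqrt{n/(2\log m)}$. As $m\to\infty$, the norm of $\bar Y-f$ then tends to $1$ in probability, and the norm of the resampled curve tends to $R$.

If $\mathbb P(R>1)>\alpha$, choose $\epsilon>0$ with $\mathbb P(R>1+2\epsilon)>\alpha$. With probability tending to one, the scaled critical value is at least $1+\epsilon$, so the coverage tends to $1$. In the same way, the coverage tends to $0$ if $\mathbb P(R\ge1)<\alpha$.

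For normal multipliers, $nR^2\sim\chi^2_{n-1}$, so $\mathbb P(R>1)\to1/2$ as $n\to\infty$. For random signs, $R^2=1-\bar v^2$, so $\mathbb P(R\ge1)=\mathbb P(\bar v=0)\to0$. ∎

### A.4. Proof of Theorem 4

We use the S-inequality of Latała and Oleszkiewicz (1999). It states that if a closed symmetric convex set has measure at least $2\Phi(z)-1$ under a centered Gaussian law, then its dilation by $t\ge1$ has measure at least $2\Phi(tz)-1$. Put
$$y=q_\alpha\,z(\beta/2)/z(\alpha/2),\qquad g=\mathbf 1_{\{\Psi>y\}}.$$
It follows that $p:=\mathbb E\,g(\bar Y-f)\le\beta$.

For fixed multipliers $w$ and $w'$, the vectors $Y^w$ and $Y^{w'}$ are jointly Gaussian copies of $\bar Y-f$ with correlation $\rho=n^{-1}\sum w_iw_i'$. The Hermite expansion of $g$ gives
$$\operatorname{Cov}\{g(Y^w),g(Y^{w'})\}=\sum_{k\ge1}c_k\rho^k,\qquad c_k\ge0,\quad\sum_{k\ge1} c_k=p(1-p).$$
For independent $w$ and $w'$, the variable $\rho$ is symmetric, $|\rho|\le1$ and $\mathbb E\rho^2=1/(n-1)$. Hence $\mathbb E_wg(Y^w)$ has mean $p\le\beta$ and variance at most $\beta/(n-1)$. The event $\widehat q_\alpha>y$ implies $\mathbb E_wg(Y^w)>\alpha$, and Chebyshev's inequality completes the proof. ∎

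### A.5. Proof of Theorem 5

We pass to the self-normalized statistic, as in Efron (1969). Let $\Psi(v)=\max_j|v_j|/\sqrt{V_{jj}}$, and let $c^\circ$ be its quantile (2). Although $c^\circ$ is not observed, Section A.1 applies to it.

Put $\tau=\max_j|\bar Y_j-f(t_j)|/s_j$. Since $V_{jj}=s_j^2+\{\bar Y_j-f(t_j)\}^2$, we have
$$\Psi(\bar Y-f)=\frac{\tau}{\sqrt{1+\tau^2}},\qquad c^\circ\le\widehat c\le c^\circ\sqrt{1+\tau^2}.$$
Thus $\Psi(\bar Y-f)\le c^\circ$ implies $\tau\le\widehat c/\sqrt{1-\widehat c^{\,2}}$, and $\tau<\widehat c$ implies $\Psi(\bar Y-f)<c^\circ$. The two probability bounds follow from Theorem 1.

For the last claim it suffices, by a union bound, to show that
$$\mathbb P_w(|Y_j^w|>c\,s_j)\le2e^{-nc^2/4}.$$
In (S), generate $w$ by pairing the indices at random and giving opposite random signs within each pair. The squared differences $(Y_{ij}-Y_{i'j})^2$ over the pairs sum to at most $2ns_j^2$, so Hoeffding's inequality gives the bound. In (G), $Y^w_j/s_j$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Its two-sided tail is at most $2e^{-(n-1)c^2/2}$. ∎

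### A.6. Proofs of the corollaries

*Corollary 6.* Let $r_j$ be the unit vector proportional to $(Y_{ij}-\bar Y_j)_{i\le n}$. Then $Y_j^w/s_j=r_j^\top U$, where $U=w/\sqrt n$ is a uniform unit vector in a space of dimension $n-1$. Put $A_j=\{|r_j^\top U|>c\}$. Root the tree at $1$, and let $j^-$ be the parent of $j$. As in Hunter (1976),
$$\mathbb P_w\Big(\bigcup_jA_j\Big)\le\mathbb P_w(A_1)+\sum_{j\ne1}\mathbb P_w(A_j\setminus A_{j^-}).$$

Project $U$ on a plane containing $r_j$ and $r_{j^-}$. The length of the projection exceeds $c$ with probability $(1-c^2)^{(n-3)/2}$, and its angle is uniform and independent of its length. Given the length, $A_j$ is a pair of opposite arcs, and $A_{j^-}$ is the same pair rotated by $\arccos|\widehat\rho_{jj^-}|$. Therefore
$$\mathbb P_w(A_j\setminus A_{j^-})\le\frac{\arccos|\widehat\rho_{jj^-}|}{\pi}\,(1-c^2)^{(n-3)/2}.$$
Also, $\mathbb P_w(A_1)=\mathbb P\{|T_{n-2}|>c\sqrt{n-2}/\sqrt{1-c^2}\}$.

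For $c=\widehat u/\sqrt{n-1+\widehat u^{\,2}}$, these bounds add up to $\alpha$, by (4). Hence $\widehat c\le c$, which means that $\widehat c/\sqrt{1-\widehat c^{\,2}}\le\widehat u/\sqrt{n-1}$. Now apply Theorem 5. ∎

*Corollary 7.* The $n/2$ vectors $(\widetilde Y_i,D_i)\in\mathbb R^{2m}$ satisfy (S) or (G), with center $(f,0)$. The average of their first components is $\bar Y$. The lower right block of their matrix $V$ is $\widehat\Sigma$. The extension of Theorem 1 proved in Section A.1 therefore applies. ∎

*Corollary 8.* Linear images of the errors again satisfy (S) or (G). By Theorem 5, with the stated probability, $|\widehat\mu_\phi-\mu_\phi|\le\widehat r_\phi$ for every $\phi$ in the library. On this event we argue as Bunea, Wegkamp and Ivanescu (2009) do.

- If $|\widehat\mu_\phi|\le\widehat r_\phi$, then $|\mu_\phi|\le2\widehat r_\phi$, and both truncated coefficients vanish.
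- If $|\widehat\mu_\phi|>\widehat r_\phi$ and $|\mu_\phi|>2\widehat r_\phi$, they differ by at most $\widehat r_\phi$.
- If $|\widehat\mu_\phi|>\widehat r_\phi$ and $|\mu_\phi|\le2\widehat r_\phi$, they differ by $|\widehat\mu_\phi|\le3\widehat r_\phi$.

Multiplying by $|\phi(t_j)|$ and summing over $\phi\in\mathcal B$ gives the claim. ∎

## References

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.

Bunea, F., Wegkamp, M. H. and Ivanescu, A. E. (2009). Adaptive inference for the mean of a stochastic process in functional data. arXiv:0905.3091.

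Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* 21.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64.

Hunter, D. (1976). An upper bound for the probability of a union. *J. Appl. Probab.* 13.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM Symposium on Theory of Computing*.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koning, N. W. and Hemerik, J. (2024). More efficient exact group invariance testing: using a representative subgroup. *Biometrika* 111.

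Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27.

Liebl, D. and Reimherr, M. (2023). Fast and fair simultaneous confidence bands for functional parameters. *J. R. Stat. Soc. Ser. B* 85.

Lopes, M. E., Lin, Z. and Müller, H.-G. (2020). Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data. *Ann. Statist.* 48.

McCarthy, P. J. (1969). Pseudo-replication: half samples. *Rev. Int. Statist. Inst.* 37.

Naiman, D. Q. (1986). Conservative confidence bands in curvilinear regression. *Ann. Statist.* 14.

Southworth, L. K., Kim, S. K. and Owen, A. B. (2009). Properties of balanced permutations. *J. Comput. Biol.* 16.

Su, Z.-Y. (2026). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

Telschow, F. J. E. and Schwartzman, A. (2022). Simultaneous confidence bands for functional data using the Gaussian kinematic formula. *J. Statist. Plann. Inference* 216.

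van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
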